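# Homogeneous polynomial feasibility is not Karp-complete over ℝ or ℂ, assuming the τ-conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear system can be turned into a zero-sum game, which is a homogeneous problem, once a bound on its solutions is available. It is a long-standing question whether polynomial systems with real or complex data can also be homogenized, that is, whether the existence of a nonzero common root of forms is NP-complete in the Blum–Shub–Smale model. We treat this question for Karp (many-one) reductions. We prove unconditionally that quadratic feasibility has no strongly polynomial Karp reduction to the homogeneous problem, or to any problem whose yes-instances form a closed set. If the τ-conjecture holds, or if factorials are ultimately hard to compute, then it has no such reduction in polynomial time either, and the homogeneous problem is NP-intermediate over both fields. In the same two settings, Cook reductions to closed problems need logarithmically many queries, and a priori bounds on the solutions of semidefinite systems with real data cannot be computed. Completeness under unrestricted Cook reductions remains open.

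**Keywords** Homogeneous Nullstellensatz · Blum–Shub–Smale model · Strongly polynomial reductions · Solution bounds · τ-conjecture

## 1 Introduction

Farkas' Lemma and Gordan's Theorem deal, respectively, with the systems

$$Ax=b,\ x\ge 0 \qquad\text{and}\qquad Ax=0,\ 0\ne x\ge 0. \tag{1}$$

Solving the second system amounts to solving a zero-sum game. Its solutions can be normalized to lie in a simplex, so the data for which it is solvable form a closed set. This is false for the first system, whose solutions may escape to infinity as the data converge. Solutions at infinity account for the case left unresolved by the reduction of linear programs to games in Dantzig (1951).

The Karp-type reduction in Adler (2013) removes this case by adding a constraint $e^\mathsf{T}x\le\beta$, with $\beta$ large enough to preserve feasibility. The reductions in Brooks and Reny (2023) and von Stengel (2024) also rely on such a bound. The bound is easy to compute for integer data. For real data, Adler points out that no strongly polynomial way of obtaining it is known, and gives a Cook-type reduction instead. The difficulty is raised again in Adler and von Stengel (2026).

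We study the same issue one degree higher. Let $K$ be $\mathbb R$ or $\mathbb C$. The quadratic counterparts of (1) are:

- $\mathrm{QF}_K$: do given polynomials of degree at most two have a common root over $K$?
- $\mathrm{HQF}_K$: do given quadratic forms have a nonzero common root over $K$?

The first problem is $\mathrm{NP}_K$-complete (Blum et al. (1989)). Here and below, completeness has its standard meaning, under Karp reductions. It has been open whether homogeneous feasibility is complete as well. Over $\mathbb C$ the question goes back, as far as we know, to Shub (1993). Over $\mathbb R$, Basu and Zell (2010, Example 1.9 and Remark 1.10) record it for quartic forms, and describe the existence of *any* compact $\mathrm{NP}_{\mathbb R}$-complete problem as a long-standing open question. For integer data in the Turing model, solution bounds are available, and the real homogeneous and bounded problems are as hard as the general one (Schaefer (2013); see also Schaefer and Štefankovič (2024)).

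If $\mathrm P_K=\mathrm{NP}_K$, then every nontrivial problem in $\mathrm{NP}_K$ is complete. A negative answer for all polynomial-time reductions therefore requires a hypothesis, short of separating these classes. For an integer or an integer polynomial $f$, let $\tau(f)$ be the least number of additions, subtractions and multiplications that produce $f$ from $1$ and the variables. The two standard hypotheses are:

- **(S1)** (*The τ-conjecture*, the fourth problem in Smale (1998).) There is a constant $c$ such that every nonzero $f\in\mathbb Z[X]$ has at most $(1+\tau(f))^c$ integer roots.
- **(S2)** (*Factorials are ultimately hard.*) There is no sequence of nonzero integers $m_k$ such that $\tau(m_k\,k!)$ is bounded by a polynomial in $\log k$.

**Theorem 1** (Shub and Smale (1995)) *Each of (S1) and (S2) implies $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.*

We show that each of these hypotheses gives a negative answer to both completeness questions. For strongly polynomial reductions, the kind required in Adler (2013), we need no hypothesis.

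The closest unconditional results known to us concern the weak model of Koiran (1997), in which the degrees of all computed functions are polynomially bounded. In that model P differs from NP (Cucker et al. (1994)), and sparse sets are not NP-hard (Cucker and Grigoriev (2001)). Those proofs compare degrees. They do not directly apply here, since strong polynomiality restricts the lengths of numbers rather than degrees. Intermediate problems over $\mathbb C$ were constructed by diagonalization in Malajovich and Meer (1998), assuming $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

## 2 Problem setup, and summary of the results

A *machine* is a Blum–Shub–Smale machine over $K$ (see Blum et al. (1998)). It has finitely many constants, including $0$ and $1$. It performs the four arithmetic operations, never dividing by zero, and branches on signs if $K=\mathbb R$ and on equality to zero if $K=\mathbb C$. It has no other access to its data. In particular, it cannot round.

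A machine runs in *polynomial time* if its number of steps is polynomial in the number of input entries. The *length* of a rational number is the larger of the binary lengths of its numerator and denominator. A polynomial-time machine is *strongly polynomial* if its constants are rational and, on rational input, all the numbers it produces have length polynomial in the total length of the input.

A decision problem is a set $\mathcal C\subseteq\bigcup_N K^N$. We call it *closed* if every $\mathcal C\cap K^N$ is closed in the Euclidean topology. We make no assumption on its complexity. The problem $\mathrm{HQF}_K$ is closed, since roots can be taken on the unit sphere. So are the following:

- homogeneous feasibility in any degree;
- solvability of polynomial equations within a given closed ball;
- nonnegativity of the value of a matrix or semidefinite game;
- every problem in the compact polynomial hierarchy of Basu and Zell (2010).

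A *Karp reduction* maps each instance to an instance of $\mathcal C$ with the same answer. A *Cook reduction* may ask several membership queries to $\mathcal C$, adaptively. We require its resource bounds, including the bound on lengths if it is strongly polynomial, to hold for every string of answers. A quadratic system has *order* $\nu$ if it has $\nu$ equations and $\nu$ unknowns, which can always be arranged by padding.

Our main result is the following.

**Theorem 2** *Let $\mathcal C$ be a closed problem over $K$.*

(a) *There is no strongly polynomial Karp reduction of $\mathrm{QF}_K$ to $\mathcal C$. In fact, for all large $n$, any polynomial-time Karp reduction with rational constants produces a number of length more than $2^{n/11}$ on some integer system of order $2n+8$ and total length $n^{O(1)}$.*

(b) *If (S1) or (S2) holds, there is no polynomial-time Karp reduction of $\mathrm{QF}_K$ to $\mathcal C$.*

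**Corollary 3** *Suppose that (S1) or (S2) holds. Then $\mathrm{HQF}_K$ belongs to $\mathrm{NP}_K$, but is neither in $\mathrm P_K$ nor $\mathrm{NP}_K$-complete under Karp reductions. Moreover, no problem in the compact polynomial hierarchy is $\mathrm{NP}_{\mathbb R}$-hard under Karp reductions.*

The next theorem determines, up to a constant factor, how many queries to a closed problem are needed.

**Theorem 4** (a) *Let $\mathcal C$ be closed and let $0<\varepsilon<1$. No strongly polynomial Cook reduction of $\mathrm{QF}_K$ to $\mathcal C$ makes at most $(1-\varepsilon)\log_2\nu$ queries on systems of order $\nu$, for all large $\nu$. If (S1) or (S2) holds, the same is true of polynomial-time Cook reductions.*

(b) *There is a closed problem to which $\mathrm{QF}_K$ has a strongly polynomial Cook reduction with $O(\log\nu)$ queries.*

Finally, the bounding step of Adler's reduction already fails for convex problems.

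**Theorem 5** *Consider systems of $2\times2$ linear matrix inequalities with real data. No strongly polynomial machine computes, for every such system, a number $\beta$ such that the system, if feasible, has a solution of norm at most $\beta$. If (S1) or (S2) holds, no polynomial-time machine does so.*

All the lower bounds use one family of inputs. Let $m,n\ge1$, and let $x=(a,r)$, where $a=(a_{ji})$ for $0\le j\le m$, $1\le i\le n$, and $r=(r_0,\dots,r_m)$. Let $S(x)$ be the following system in the unknowns $y,d,w,e,\pi$, where $\pi_0$ stands for $1$:

$$y_{ji}^2=a_{ji}\qquad(0\le j\le m,\ 1\le i\le n), \tag{2a}$$

$$\textstyle\sum_{j,i}y_{ji}=\sum_j r_j, \tag{2b}$$

$$\textstyle d_j=r_j-\sum_i y_{ji},\qquad d_jw_j=e_j,\qquad d_j(1-e_j)=0\qquad(1\le j\le m), \tag{2c}$$

$$\pi_j=\pi_{j-1}(1-2e_j)\quad(1\le j\le m),\qquad \pi_m=-1. \tag{2d}$$

We pad it to order $\nu=(m+1)(n+4)$. For an array $b=(b_{ji})$, define

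$$\Phi(b)=(a(b),r(b)),\qquad a_{ji}(b)=b_{ji}^2,\qquad r_j(b)=\textstyle\sum_i b_{ji}.$$

We call $\Phi(b)$ a *test input* if all the entries of $b$ are positive integers.

**Proposition 6** *Let $(a,r)$ be a test input, and let $r'\in K^{m+1}$ satisfy $\sum_j r'_j=\sum_j r_j$. Then $S(a,r')$ is solvable if and only if $r'_j\ne r_j$ for an odd number of indices $j\in\{1,\dots,m\}$.*

*Proof* Let $(a,r)=\Phi(b)$. By (2a), $y_{ji}=\pm b_{ji}$. Since $b>0$, equation (2b) then holds exactly when $y=b$. Hence $d_j=r'_j-r_j$. Equations (2c) can always be satisfied, and they force $e_j=1$ if $d_j\ne0$ and $e_j=0$ otherwise. Thus (2d) can be satisfied exactly when an odd number of the $d_j$ are nonzero. □

So the answer changes repeatedly near a test input. In Sect. 3 we show that, in the two settings of Theorem 2, some test input has a neighborhood on which all the arithmetic tests of a given machine have constant outcomes. In Sect. 4 we show that a few closed queries cannot compensate for this.

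## 3 Existence of regular test inputs

Fix an integer $c\ge0$ and put $m=n^c$. Let $M$ be a polynomial-time machine, possibly with an oracle, whose input consists of $n$ in unary and $x=(a,r)$.

A *run* of $M$ on $x$ is its computation for some string of oracle answers, correct or not. List the numbers of a run in order: the entries of $x$, the constants, and the results of the arithmetic operations. The list has at most $T$ members, where $T$ is a polynomial in $n$. Performing the same operations with indeterminates in place of $x$ gives rational functions $g_1,g_2,\dots$. They are defined and continuous near $x$, and the $i$th number of the run is $g_i(x)$.

We call $x$ *regular* for $M$ if, in every run on $x$, each $g_i$ is either the zero function or nonzero at $x$.

**Lemma 7** *If $x$ is regular, it has an open neighborhood $\mathcal U$ such that, for each string of answers, $M$ executes the same instructions on all inputs in $\mathcal U$. For each string of answers, the queries and the output are therefore continuous functions on $\mathcal U$.*

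*Proof* There are finitely many runs on $x$, and every branching tests one of their functions $g_i$. Choose $\mathcal U$ so that all these functions are defined on it, and those that are not identically zero remain nonzero, with constant sign if $K=\mathbb R$. □

The two main propositions of this section are the following.

**Proposition 8** *Suppose that $M$ has rational constants. For all large $n$ there is a test input $x$ of total length $n^{O(1)}$ such that either $x$ is regular, or some run on $x$ produces a number of length more than $2^{n/11}$.*

**Proposition 9** *Let $M$ have arbitrary constants. If (S1) or (S2) holds, then for infinitely many $n$ there is a regular test input.*

Both proofs use the fact that many points of the image of $\Phi$ lie above the same $a$. For an array of signs $\sigma=(\sigma_{ji})$, write $\sigma b=(\sigma_{ji}b_{ji})$. Then $a(\sigma b)=a(b)$, while $r(\sigma b)$ ranges over

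$$A_0(b)\times\dots\times A_m(b),\qquad A_j(b)=\{\pm b_{j1}\pm\dots\pm b_{jn}\}. \tag{3}$$

Note also that a nonzero polynomial in $a$ remains nonzero under the substitution $a=a(b)$.

We need the Schwartz–Zippel lemma with multiplicities. The *order* of a nonzero power series is the least degree of one of its terms. The *multiplicity* of a polynomial $f$ at a point $z$ is the order of $f(z+h)$ in $h$.

**Lemma 10** (Dvir et al. (2013)) *Let $f$ be a nonzero polynomial of total degree $\delta$ in $k$ variables over a field, and let $W$ be a finite subset of the field. The multiplicities of $f$ at the points of $W^k$ sum to at most $\delta|W|^{k-1}$.*

Put $H=2^{\lfloor n/5\rfloor}$. From now on, $n$ is so large that $n\ge20$ and $m+1\le H$.

**Lemma 11** *Let $E(b)$ be a nonzero polynomial of degree at most $\Delta$, and let $B=4(\Delta+(m+1)nH^2)$. There is an array $b$ with entries in $\{1,\dots,B\}$ such that $E(b)\ne0$ and each $A_j(b)$ meets every residue class modulo every odd $q\le H$.*

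*Proof* Fix an odd $q\le H$, and first let $b_{j1},\dots,b_{jn}$ be independent and uniform modulo $q$. The sums $\sum_{i\in I}b_{ji}$ over nonempty sets $I$ are uniform. They are also pairwise independent, because of two distinct sets one contains an index missing from the other. By Chebyshev's inequality, a given residue is missed with probability at most $q/(2^n-1)$. If no residue is missed, the numbers $\sum_i b_{ji}-2\sum_{i\in I}b_{ji}$, which belong to $A_j(b)$, also cover all residues.

Now choose the entries of $b$ independently and uniformly in $\{1,\dots,B\}$. Modulo $q$, each entry is within total variation distance $q/B$ of uniform. By Lemma 10, $E(b)=0$ has probability at most $\Delta/B$. Summing over $q$, $j$ and the residues, the probability of failure is at most

$$\frac{(m+1)H^3}{2^n-1}+\frac{(m+1)nH^2+\Delta}{B}\le\frac18+\frac14<1. \qquad\square$$

Next we fix numerators and denominators for the functions $g_i$. The constants of $M$ generate a field $\mathbb Q(\zeta,\theta)$, where $\zeta$ is a finite algebraically independent tuple and $\theta$ is algebraic over $\mathbb Q(\zeta)$. After scaling $\theta$, its monic minimal polynomial has coefficients in $\mathbb Z[\zeta]$. Then $\mathcal O=\mathbb Z[\zeta,\theta]$ is a free $\mathbb Z[\zeta]$-module of finite rank, and each constant is a quotient of two elements of $\mathcal O$. For rational constants we take $\mathcal O=\mathbb Z$.

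Applying the rules for adding, multiplying and dividing fractions, without cancellation, we write $g_i=P_i/Q_i$ with $P_i,Q_i\in\mathcal O[a,r]$. By induction, $Q_i(x)\ne0$ in every run on $x$. Let $\mathcal P$ be the set of all nonzero numerators and denominators obtained in this way from lists of at most $T$ members. Then $\log|\mathcal P|=n^{O(1)}$. Each member of $\mathcal P$ has degree at most $2^T$, and is computed from $x$ and a fixed finite subset of $\mathcal O$ by $O(T)$ operations without division.

### 3.1 Strongly polynomial machines

Suppose that a computed function vanishes at a test input. We show that its leading Taylor coefficient is short, because the numbers in the run are short, and that it is divisible by a huge power of a prime, because the function vanishes on all of (3). Comparisons of this kind are standard in transcendence theory. For earlier $p$-adic bounds on the roots of polynomials of low complexity, see Rojas (2002).

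*Proof of Proposition 8*

**Step 1: the test input.** For $P\in\mathcal P$, let $\mu(P)$ be the least order of a partial derivative $D_P$ of $P$, taken in the variables $r$ only, such that $D_P\circ\Phi$ is not the zero polynomial. Such a derivative exists, since some derivative of $P$ in $r$ is a nonzero polynomial in $a$ alone. Apply Lemma 11 to

$$E(b)=\prod_{P\in\mathcal P}\ \prod_\sigma D_P(\Phi(\sigma b)).$$

The logarithm of its degree is $n^{O(1)}$, so we obtain a test input $x^*=(a^*,r^*)=\Phi(b)$ of total length $n^{O(1)}$. By construction,

$$P(a^*,\cdot)\ \text{ has multiplicity exactly } \mu(P)\text{ at } r(\sigma b),\quad\text{for all } P\in\mathcal P\text{ and all }\sigma. \tag{4}$$

Suppose that all numbers in all runs on $x^*$ have length at most $L=2^{n/11}$, but that $x^*$ is not regular. Take a run that shows this, and let $g_\ell$ be its first function that vanishes at $x^*$ without being the zero function.

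Let $I$ be the set of indices $i<\ell$ for which $g_i$ is not the zero function. For $i\in I$ define

$$\gamma_i=g_i(x^*)\ne0,\qquad U_i(h)=g_i(a^*,r^*+h)/\gamma_i,\qquad h=(h_0,\dots,h_m).$$

Each $U_i$ has a Taylor series with rational coefficients and constant term $1$. Let $\Lambda$ be the absolute value of the product of all the numerators and denominators of the $\gamma_i$, $i\in I$. Then $\Lambda\le2^{2LT}$. For distinct $i,j\in I$, the number $\Lambda\gamma_j/\gamma_i$ is an integer, and $|\gamma_j/\gamma_i|\le\Lambda$.

For each $i\in I$, one of the following holds, with $j,k\in I$ smaller than $i$:

$$U_i=1,\qquad U_i=U_j,\qquad\text{or}\qquad U_i=1+h_s/\gamma_i\ \text{ with }\ \gamma_i=r^*_s; \tag{5a}$$

$$U_i=U_jU_k\qquad\text{or}\qquad U_i=U_j/U_k; \tag{5b}$$

$$U_i-1=\frac{\gamma_j}{\gamma_i}(U_j-1)\pm\frac{\gamma_k}{\gamma_i}(U_k-1). \tag{5c}$$

Here (5a) covers the inputs, the constants, and the operations in which one operand is the zero function.

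All entries of $x^*$ are nonzero. Hence $g_\ell$ must be a sum or difference of two functions $g_j,g_k$, with $j,k\in I$, whose values at $x^*$ cancel. With $\gamma=\gamma_j$ and $F=U_j-U_k$, we obtain

$$\gamma\,F(h)\,Q_\ell(a^*,r^*+h)=P_\ell(a^*,r^*+h). \tag{6}$$

Both $P_\ell$ and $Q_\ell$ belong to $\mathcal P$, and $\mu(Q_\ell)=0$ because $Q_\ell(x^*)\ne0$. By (4), $F$ is a nonzero power series of order $\mu=\mu(P_\ell)\ge1$. Let $\xi$ be a nonzero coefficient of $F$ of degree $\mu$.

**Step 2: an upper bound.** We claim that $U_i(\Lambda^ih)$ has integer coefficients for all $i\in I$. We use induction on $i$. Case (5a) is immediate. Case (5b) holds because the integer series with constant term $1$ form a multiplicative group. In case (5c), all coefficients of $U_j(\Lambda^ih)-1$ and $U_k(\Lambda^ih)-1$ are divisible by $\Lambda$, since $j,k<i$, and this clears the denominators. Consequently,

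$$F(\Lambda^Th)\in\mathbb Z[[h]]. \tag{7}$$

Next let $\rho=\frac12(4\Lambda)^{-T}$, and consider the complex polydisc $\max_s|h_s|\le\rho$. We claim that each $U_i$ is holomorphic on a neighborhood of the polydisc and satisfies

$$|U_i-1|\le(4\Lambda)^i\rho\le\tfrac12$$

on it. Case (5a) is again immediate. If $|U_j-1|$ and $|U_k-1|$ are at most $\eta\le\frac12$, then $U_k$ has no zero in the polydisc, and $|U_i-1|$ is at most $4\eta$ in case (5b) and at most $2\Lambda\eta$ in case (5c). The claim follows by induction.

Thus $|F|\le1$ on the polydisc, and Cauchy's estimate gives $|\xi|\le\rho^{-\mu}$. Together with (7), this shows that $\Lambda^{T\mu}\xi$ is a nonzero integer with

$$|\Lambda^{T\mu}\xi|\le\Gamma^\mu,\qquad\text{where }\ \Gamma=2(4\Lambda^2)^T. \tag{8}$$

**Step 3: a lower bound.** Let $J=\lceil\log_2\Gamma\rceil+2$, so that $J=O(LT^2)$. At most $J$ primes divide $\Lambda$. Hence one of the first $2J+1$ primes, say $p$, exceeds $J$ and does not divide $\Lambda$. By Chebyshev's estimate for primes, $p=O(J\log J)$. For large $n$, therefore,

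$$p^2\le2^{2n/11}n^{O(1)}\le H.$$

Write $F=\sum_\kappa f_\kappa h^\kappa$, and let $v_p$ denote the $p$-adic valuation. By (7), $v_p(f_\kappa)\ge0$ for all $\kappa$. Put

$$\lambda=\min_\kappa\big(v_p(f_\kappa)+|\kappa|\big),\qquad G(z)=p^{-\lambda}F(pz).$$

The series $G$ lies in the ring of power series over the $p$-adic integers whose coefficients tend to zero. Its reduction $\bar G$ modulo $p$ is a nonzero polynomial over $\mathbb F_p$. A term survives the reduction only if $v_p(f_\kappa)+|\kappa|=\lambda$, so $\deg\bar G\le\lambda$. Translation of $z$ by an integer vector is an automorphism of this ring, and it commutes with reduction modulo $p$.

Let $\bar z\in\mathbb F_p^{m+1}$. By (3) and Lemma 11 with $q=p^2$, there is a $\sigma$ such that $r(\sigma b)=r^*+pz_\sigma$, where $z_\sigma$ is an integer vector congruent to $\bar z$ modulo $p$. Substituting $h=p(z_\sigma+z)$ in (6) gives

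$$\gamma\,p^\lambda\,G(z_\sigma+z)\,Q_\ell(a^*,r(\sigma b)+pz)=P_\ell(a^*,r(\sigma b)+pz).$$

By (4), the factor $Q_\ell$ has a nonzero constant term and the right-hand side has order $\mu$. So $G(z_\sigma+z)$ has order $\mu$, and $\bar G$ has multiplicity at least $\mu$ at $\bar z$.

This holds for every $\bar z\in\mathbb F_p^{m+1}$, so Lemma 10 gives $\deg\bar G\ge\mu p$. Hence

$$v_p(\xi)+\mu\ \ge\ \lambda\ \ge\ \mu p.$$

The nonzero integer in (8) is therefore divisible by $p^{\mu(p-1)}$. Taking $\mu$th roots, we get $p^{p-1}\le\Gamma$. This contradicts $p-1>\log_2\Gamma$. □

Note that $\mu$ may be exponentially large. The proof works because it cancels between the two bounds.

### 3.2 Polynomial-time machines

Here we follow the strategy of Shub and Smale (1995), which extracts an easily computed polynomial with many zeros from a computation path. The removal of constants is as in Blum et al. (1998, Chap. 7). Since our zeros are the values of a single polynomial map $\Phi$, the argument also applies to machines that test signs.

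*Proof of Proposition 9* Suppose that, for all large $n$, no test input is regular. We show that both (S1) and (S2) fail.

Every test input is a zero of some member of $\mathcal P$. The product of the polynomials $P\circ\Phi$, $P\in\mathcal P$, thus vanishes at all positive integer arrays, and so it is the zero polynomial. Hence $P\circ\Phi=0$ for some $P\in\mathcal P$.

Expand $P$ in a basis of $\mathcal O$ over $\mathbb Z[\zeta]$. Its coordinates are integer polynomials in $(\zeta,a,r)$. They can be computed from $1$ and the variables in $O(T)$ operations, because each ring operation is simulated by a fixed number of operations on coordinates. All coordinates vanish identically under the substitution $(a,r)=\Phi(b)$, and at least one of them is nonzero. It has degree $2^{O(T)}$, so by Lemma 10 we can replace $\zeta$ by integers of length $O(T)$ and keep it nonzero. An integer $k$ satisfies $\tau(k)=O(1+\log(1+|k|))$. We have thus obtained

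$$0\ne R\in\mathbb Z[a,r],\qquad R\circ\Phi=0,\qquad \deg R\le2^{O(T)},\qquad \tau(R)=n^{O(1)}.$$

Choose an integer vector $r^\circ$, with entries of length $O(T)$, such that $R(a,r^\circ)$ is a nonzero polynomial in $a$. Apply Lemma 11 to $E(b)=R(a(b),r^\circ)$, and fix the resulting array $b$. Its entries have length $n^{O(1)}$.

*Failure of (S2).* The integer $Z=R(a(b),r^\circ)$ is nonzero, and $\tau(Z)=n^{O(1)}$. For each odd prime $p\le H$ there is a $\sigma$ with $r(\sigma b)\equiv r^\circ \pmod p$, and so

$$Z\equiv R(\Phi(\sigma b))=0\pmod p.$$

Every prime occurs in $H!$ with exponent less than $H$. Hence $(2Z)^H$ is a nonzero multiple of $H!$, and it is obtained from $2Z$ by at most $n$ squarings. For large $k$, taking $n=5\lceil\log_2k\rceil$ gives a nonzero multiple of $k!$ computed in $(\log k)^{O(1)}$ operations.

*Failure of (S1).* The polynomial $R(a(b),\cdot)$ is nonzero and vanishes on the grid (3). Let $j\le m$ be the largest index for which there are $\alpha_0\in A_0(b),\dots,\alpha_{j-1}\in A_{j-1}(b)$ such that

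$$R(a(b),\alpha_0,\dots,\alpha_{j-1},r_j,\dots,r_m)$$

is a nonzero polynomial. The index $0$ qualifies, so $j$ exists. Substituting any element of $A_j(b)$ for $r_j$ gives the zero polynomial. This follows from the maximality of $j$ if $j<m$, and from the vanishing on the grid if $j=m$.

Replace $r_{j+1},\dots,r_m$ by integers of length $O(T)$ that keep the polynomial nonzero. The result is a nonzero $f\in\mathbb Z[r_j]$ with $\tau(f)=n^{O(1)}$ that vanishes on $A_j(b)$. Lemma 11 with $q=H-1$ shows that $|A_j(b)|\ge H-1$, which is exponential in $n$. □

## 4 From regular inputs to the lower bounds

In each lower bound below, $M$ is the machine that writes down a specified system from $x$ and then runs the machine in question on it. Writing down the system is strongly polynomial. By Propositions 8 and 9, there is a regular test input for infinitely many $n$ in either of two cases: $M$ is strongly polynomial, or $M$ runs in polynomial time and (S1) or (S2) holds.

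### 4.1 Karp-type reductions

*Proof of Theorem 2* Take $m=1$, and let $M$ apply a polynomial-time Karp reduction to $S(x)$. We claim that no test input is regular.

Suppose that $x=(a,r)$ is a regular test input. By Lemma 7, the output $\psi$ of $M$ is continuous near $x$. By Proposition 6, $S(x)$ is unsolvable, so $\psi(x)\notin\mathcal C$. For $\delta\ne0$, let

$$x_\delta=(a,\ r_0-\delta,\ r_1+\delta).$$

The same proposition shows that $S(x_\delta)$ is solvable, so $\psi(x_\delta)\in\mathcal C$. Letting $\delta\to0$ contradicts the closedness of $\mathcal C$.

Part (a) now follows from Proposition 8, and part (b) from Proposition 9. □

*Proof of Corollary 3* Membership in $\mathrm{NP}_K$ is clear, and the assertions on completeness and hardness follow from Theorem 2(b). Suppose that $\mathrm{HQF}_K\in\mathrm P_K$. Take $m=1$, and let $M$ decide the homogeneous system

$$y_i^2=a_{0i}\,y_0^2\quad(1\le i\le n),\qquad y_0(y_1+\dots+y_n)=r_0\,y_0^2.$$

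A nonzero solution has $y_0\ne0$. So for $a=a(b)$, the answer is yes exactly when $r_0$ lies in the finite set $A_0(b)$. The answer is therefore not constant near any test input. By Lemma 7 no test input is regular, contrary to Proposition 9. □

*Remark* Coin tosses do not help a Karp reduction. Treat them as oracle answers in the definition of a run. For small $\delta$, every outcome of the coins that maps the regular input $x$ outside $\mathcal C$ also maps $x_\delta$ outside $\mathcal C$. The solvable system $S(x_\delta)$ is thus accepted with no greater probability than the unsolvable system $S(x)$.

### 4.2 Cook-type reductions

The following proof is a topological form of the mind-change technique for bounded queries (see e.g. Beigel (1991)).

*Proof of Theorem 4* (a) Take $m=n^c$ with $c\ge1/\varepsilon$. For large $n$, the order $\nu=(m+1)(n+4)$ satisfies $\nu^{1-\varepsilon}<m+1$. Let $M$ apply the reduction to $S(x)$. Take a large $n$ that has a regular test input $x^0$, and let $\mathcal U$ be as in Lemma 7. Over all strings of answers, the queries of $M$ are given by finitely many continuous functions $\psi$ on $\mathcal U$.

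We construct $x^1,\dots,x^m\in\mathcal U$ in turn. To obtain $x^j$ from $x^{j-1}$, add a number $\delta_j>0$ to $r_j$ and subtract it from $r_0$. Since $\mathcal C$ is closed, we can choose $\delta_j$ so small that $x^j\in\mathcal U$ and, for all the functions $\psi$,

$$\psi(x^{j-1})\notin\mathcal C\ \Longrightarrow\ \psi(x^j)\notin\mathcal C. \tag{9}$$

By Proposition 6, $S(x^j)$ is solvable exactly when $j$ is odd.

Let $\omega^j$ be the string of correct oracle answers on input $x^j$. Within $\mathcal U$, the answers determine the instructions executed, and hence the verdict. Therefore none of these strings is a proper prefix of another, and $\omega^j\ne\omega^{j-1}$.

At the first position where $\omega^{j-1}$ and $\omega^j$ differ, both runs evaluate the same function $\psi$. By (9), the answer there is yes in $\omega^{j-1}$ and no in $\omega^j$. So $\omega^0,\dots,\omega^m$ is strictly monotone in the lexicographic order, and these $m+1$ strings are distinct.

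A prefix-free set of binary strings of length at most $t$ has at most $2^t$ members. Some run therefore makes at least $\log_2(m+1)>(1-\varepsilon)\log_2\nu$ queries.

(b) Let $X_0$ be the set of solvable systems of order $\nu$. It is a semialgebraic subset of a real space of dimension $D=O(\nu^3)$. Let $Y_k$ be the closure of $X_k$, and let $X_{k+1}=Y_k\setminus X_k$. If $X_k\ne\emptyset$, then $\dim X_{k+1}<\dim X_k$ (Bochnak et al. (1998, Proposition 2.8.13)). Thus

$$Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{D+1}=\emptyset.$$

A point of $Y_k$ lies in $X_k$ if and only if it does not lie in $X_{k+1}$. Hence a system $f$ is solvable if and only if $f\in Y_0$ and the largest $k$ with $f\in Y_k$ is even. The pairs $(k,f)$ with $f\in Y_k$ form a closed problem, and binary search finds the largest such $k$ with $O(\log\nu)$ queries. □

### 4.3 A priori bounds

*Proof of Theorem 5* Take $m=1$, and let $M$ compute the bound for the following system in the unknowns $y_1,\dots,y_n,w$:

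$$\begin{pmatrix}a_{0i}&y_i\\ y_i&1\end{pmatrix}\succeq0\quad(1\le i\le n),\qquad \begin{pmatrix}\sum_i y_i-r_0&1\\ 1&w\end{pmatrix}\succeq0. \tag{10}$$

Let $\Phi(b)$ be a regular test input. By Lemma 7, the output of $M$ is bounded near it. Now decrease $r_0$ by $\delta>0$. The resulting system has the solution $y_i=b_{0i}$, $w=1/\delta$. Every solution satisfies $y_i\le b_{0i}$, hence $0<\sum_iy_i-r_0\le\delta$, and hence $w\ge1/\delta$. The output must therefore be at least $1/\delta$, a contradiction for small $\delta$. □

*Remark* System (10) is infeasible at the test input itself. So Proposition 8 also shows, with no hypothesis, that no strongly polynomial machine in the sense of Sect. 2 decides semidefinite feasibility.

Two questions are not settled here. The closed problem in Theorem 4(b) is not known to lie in $\mathrm{NP}_K$, and we do not know whether $\mathrm{QF}_K$ reduces to $\mathrm{HQF}_K$ with polynomially many queries. Also, our test inputs depend on square roots, so the results do not decide the original linear question in Adler (2013), of bounding the nonzero subdeterminants of a real matrix from below.
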